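# Implicit joint designs and spillover bias in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression that estimates a causal contrast implies a treatment probability for each unit, known as its implicit design. Does it also imply a joint distribution of treatments? It does once units may affect one another: its weights then prescribe each unit's treatment probability given all other treatments. These prescriptions are usually incompatible, so some bias from spillovers remains under every joint distribution. For regular binary-treatment specifications, we compute the smallest such bias. Its square is asymptotically $2(\|N\|_*-\operatorname{tr}N)/n$, where $N$ is a Slutsky matrix built from the potential weights and $\|\cdot\|_*$ is the nuclear norm. For the usual regression on treatment and controls we find the exact rate, which is always one of $n^{-1/2}$, $n^{-3/4}$, $n^{-5/6}$ and $n^{-1}$. The last occurs if and only if the controls are saturated. With $p$ unsaturated controls, the bias can be of order at least $\sqrt{p/n}$. Logistic overlap weights attain $n^{-1}$ without saturation.

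## 1. Introduction

Regressions in applied work are often defended by arguing that treatment is as good as random. Chen (2024) works out what this argument commits a researcher to. A regression attaches a *potential weight* to each potential outcome. If its estimand is a causal contrast, each unit's potential weight has mean zero. Solving these equations gives a vector of treatment probabilities, the *implicit design*.

This analysis constrains only marginal probabilities, for two reasons. The Gram matrix is held fixed when a unit's treatment is switched, and each outcome depends only on the unit's own treatment. Suppose we recompute the regression after the switch and allow outcomes to depend on everyone's treatment. The same reasoning then constrains the whole assignment process. We ask three questions about a regression that passes Chen's diagnostic.

(Q1) Which joint distribution of treatments does it imply, and does that distribution exist?

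(Q2) If it does not exist, how much bias remains under the most favorable joint distribution?

(Q3) Which features of the specification determine the size of this bias?

For (Q1), the expected coefficient aggregates direct effects exactly when each unit's weight has mean zero given the other treatments. This prescribes a full system of conditional probabilities. For a difference in means, the system is Laplace's rule of succession. In a regression with an intercept, however, no distribution satisfies all the equations.

Our main result, Theorem 3.1, answers (Q2). Differentiate the equations that define the implicit design, and weight the columns of the Jacobian by the weights of the implicit estimand. Call the result $N$. Among all joint distributions consistent with the Gram matrix, the smallest worst-case bias per unit of spillover is
$$
\sqrt{\frac{2(\|N\|_*-\operatorname{tr}N)+o(1)}{n}} .
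$$
The constant vanishes exactly when $N$ is symmetric and positive semidefinite. Otherwise the bias has the order of a standard error. A single pattern of spillovers, with no direct effects, then produces a coefficient of that size at *every* assignment whose Gram matrix is near the population one.

For (Q3), we settle the rate for the regression of Angrist (1998). With a continuous control it is $n^{-1/2}$ if the propensity score varies, $n^{-3/4}$ if it is a constant other than one half, and $n^{-5/6}$ if it equals one half. Only saturated controls give $n^{-1}$. We also treat many controls, the interacted regression of Lin (2013), and overlap weights.

The closest work besides Chen (2024) studies standard estimators under unknown interference. Sävje, Aronow and Hudgens (2021) prove consistency under limited interference and show how complete randomization can confuse direct effects with spillovers. Owusu and Avila Márquez (2026) show that population identification formulas recover direct effects when treatments are conditionally independent. The weights in those formulas do not react to the realized assignment. Regression weights do, and we measure the part of the resulting bias that no assignment process removes. Sussman and Airoldi (2017) give the linear constraints for unbiasedness under a known design, and Karwa and Airoldi (2026) optimize designs and estimators under network interference. We fix the regression and leave interference unrestricted.

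Mathematically, (Q2) asks for a distribution that nearly matches incompatible conditionals, as in Arnold and Gokhale (1998). Measuring a failure of integrability through a Slutsky matrix follows Aguiar and Serrano (2017). We know of no earlier computation of the optimal bias or of its rates.

Section 2 defines implicit joint designs, and Section 3 gives the general formula. Section 4 applies it to particular specifications. Section 5 concludes. All proofs are in Appendix A.

## 2. Implicit joint designs

### 2.1. Regression weights and pure spillovers

There are $n$ units with random binary treatments $W\in\{0,1\}^n$. Unit $i$ has fixed potential outcomes $y_i(w)$, $w\in\{0,1\}^n$, and we observe $Y_i=y_i(W)$. Write $w^{i\leftarrow a}$ for $w$ with its $i$th entry set to $a$. The differences $y_i(w^{i\leftarrow1})-y_i(w^{i\leftarrow0})$ are the *direct effects*.

We regress $Y_i$ on a known vector $z_i(W_i)\in\mathbb R^K$ and report a contrast $\lambda\neq0$ of the coefficients:
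$$
\hat\tau=\frac1n\sum_i R_i(W)Y_i,\qquad R_i(w)=\lambda'\hat G(w)^{-1}z_i(w_i),\qquad \hat G(w)=\frac1n\sum_i z_i(w_i)z_i(w_i)'.
$$
A *joint design* $\Pi$ is a distribution of $W$ under which $\hat G(W)$ is invertible.

A *pure spillover* is a function $c:\{0,1\}^n\to\mathbb R^n$ such that $c_i(w)$ does not depend on $w_i$. Adding one to the potential outcomes changes no direct effect. Chen's criterion of level irrelevance asks that the estimand ignore constant $c$. We extend it to all pure spillovers.

**Definition 2.1.** The *spillover bias* of a joint design is
$$
B(\Pi)=\sup\Big\{\tfrac1n\mathbb E_\Pi[R(W)'c(W)]:\ c\text{ is a pure spillover},\ \tfrac1n\mathbb E_\Pi\|c(W)\|^2\le1\Big\}.
$$
If $B(\Pi)=0$, we call $\Pi$ an *implicit joint design*. For a set $\mathcal A$ of assignments with invertible Gram matrices, $B^*(\mathcal A)$ is the infimum of $B(\Pi)$ over designs supported on $\mathcal A$.

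Let $\mu_i=\mathbb E_\Pi[R_i\mid W_{-i}]$. By iterated expectations and Cauchy–Schwarz,
$$
B(\Pi)^2=\frac1n\sum_i\mathbb E_\Pi\mu_i^2. \tag{2.1}
$$
For arbitrary potential outcomes,
$$
\mathbb E\hat\tau=\frac1n\sum_i\mathbb E\Big[W_iR_i\,\big\{y_i(W^{i\leftarrow1})-y_i(W^{i\leftarrow0})\big\}\Big]+\frac1n\sum_i\mathbb E\big[\mu_i\,y_i(W^{i\leftarrow0})\big].
$$
The first term is a weighted sum of direct effects. The second is the bias that $B(\Pi)$ controls.

By (2.1), an implicit joint design must satisfy
$$
\Pi(W_i=1\mid W_{-i})=\frac{-R_i(W^{i\leftarrow0})}{R_i(W^{i\leftarrow1})-R_i(W^{i\leftarrow0})} \tag{2.2}
$$
wherever both sides are defined. This is Chen's formula with a conditional probability on the left. Positive full conditionals determine a joint distribution (Brook, 1964), but they need not be compatible with any.

**Example 2.1** (Difference in means). If $k$ other units are treated, unit $i$'s two weights are $n/(k+1)$ and $-n/(n-k)$. Thus (2.2) equals $(k+1)/(n+1)$, which is Laplace's rule of succession.

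For $1\le k\le n-2$, these equations are solved by drawing the number treated uniformly from $\{1,\dots,n-1\}$ and then randomizing completely. Under that design, collecting coefficients gives
$$
\mathbb E\hat\tau=\frac1{n-1}\sum_i\Big\{\mathrm{Sh}_i(y_i)-\frac{y_i(\mathbf 1)-y_i(\mathbf 0)}n\Big\},
$$
where $\mathrm{Sh}_i(y_i)$ is the Shapley (1953) value of player $i$ in the game $y_i$. The correction comes from the two assignments at which the regression is undefined. ■

### 2.2. Existence and duality

An implicit joint design can exist. For the regression on $W_i-\pi_i$ alone, take independent Bernoulli($\pi_i$) assignment reweighted by $\hat G(w)$. An intercept rules this out.

**Proposition 2.1.**

(i) *Suppose the regression has an intercept: some $\gamma_0$ satisfies $z_i(a)'\gamma_0=1$ for all $i,a$, and $\lambda'\gamma_0=0$. Then it has no implicit joint design.*

(ii) *If $0<b<B^*(\mathcal A)$, there are potential outcomes with no direct effects such that*
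$$
\hat\tau(w)\ \ge\ \frac b2\Big(1+\frac1n\|y(w)\|^2\Big)\quad\text{for every }w\in\mathcal A .
$$

Part (i) adapts an example of Sävje, Aronow and Hudgens (2021), in which outcomes depend on the number treated. Part (ii) gives $B^*$ a meaning that involves no design. In particular, the coefficient is at least $b$ times the root mean square outcome, whichever assignment in $\mathcal A$ occurs.

**Remark 2.1** (Fixed Gram designs). Without interference, designs that hold $\hat G$ constant make OLS unbiased for its estimand (Chen, 2024, Remark 2.1). They do poorly here. If every single switch changes $\hat G$, then $W_{-i}$ reveals $W_i$ under such a design. Hence $B(\Pi)^2=\lambda'\hat G^{-1}\lambda$, which does not shrink with $n$. ■

## 3. The smallest spillover bias

For marginal probabilities $\pi$, the population Gram matrix and the potential weights are
$$
G=\frac1n\sum_i\big\{\pi_iz_i(1)z_i(1)'+(1-\pi_i)z_i(0)z_i(0)'\big\},\qquad \rho_i(a)=\lambda'G^{-1}z_i(a).
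$$
Let $\bar\rho_i(\pi)=\pi_i\rho_i(1)+(1-\pi_i)\rho_i(0)$, which also depends on $\pi$ through $G$. Without interference, the estimand is a causal contrast if and only if $\bar\rho(\pi)=0$. It then puts weight $\omega_i=\pi_i\rho_i(1)$ on unit $i$'s treatment effect (Chen, 2024, Corollary 2.2).

Put $s_i=\rho_i(1)-\rho_i(0)$. We consider a sequence of populations that pass this test.

**Assumption 3.1.** *For every $n$, $\bar\rho(\pi)=0$. The dimension $K$ is fixed, and $\lambda$ and the $z_i(a)$ are uniformly bounded. The quantities $\lambda_{\min}(G)$, $\pi_i$, $1-\pi_i$ and $|s_i|$ are uniformly bounded away from zero.*

**Definition 3.1.** The *Slutsky matrix* of the regression is the $n\times n$ matrix
$$
N_{ij}=\omega_j\frac{\partial\bar\rho_i}{\partial\pi_j}=s_i\omega_i\mathbb 1(i=j)-\frac1n\,m_i'G^{-1}t_j\,\omega_j, \tag{3.1}
$$
where $m_i=\pi_iz_i(1)+(1-\pi_i)z_i(0)$ and $t_j=\rho_j(1)z_j(1)-\rho_j(0)z_j(0)$. Its *integrability defect* is
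$$
\mathcal E_n=2\big(\|N\|_*-\operatorname{tr}N\big),
$$
where $\|N\|_*$ is the sum of the singular values.

The defect is nonnegative, and it is zero exactly when $N$ is symmetric and positive semidefinite. Up to sign, this is the integrability condition of demand theory.

We give the regression the benefit of the doubt by allowing every joint design on
$$
\mathcal A_\varepsilon=\{w:\|\hat G(w)-G\|\le\varepsilon\}.
$$

**Theorem 3.1.** *Under Assumption 3.1:*

(i) *There are $\varepsilon_0,C>0$ such that, for all large $n$ and all $\varepsilon\le\varepsilon_0$,*
$$
nB^*(\mathcal A_\varepsilon)^2\ge\mathcal E_n-C(\varepsilon+n^{-1/2}).
$$

(ii) *If $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$, then*
$$
nB^*(\mathcal A_{\varepsilon_n})^2=\mathcal E_n+o(1).
$$

Both halves of the proof come from the polar decomposition $N=O'|N|$, where $O$ is orthogonal and $|N|=(N'N)^{1/2}$. The orthogonal factor gives the worst spillover: it is $(I-O)R(W)$, with each unit's own treatment averaged out of its entry. The symmetric factor gives the best design, which is a quadratic exponential tilt of independent assignment. The form of the constant is that of a harmonic oscillator's ground-state energy, as in Witten (1982).

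Combining part (i) with Proposition 2.1(ii) gives a statement that holds assignment by assignment.

**Corollary 3.2.** *Under Assumption 3.1, suppose $\liminf\mathcal E_n>0$ and fix $\eta\in(0,1)$. There is $\varepsilon>0$ such that, for all large $n$, some potential outcomes with no direct effects give*
$$
\sqrt n\,\hat\tau(w)\ge(1-\eta)\sqrt{\mathcal E_n}\cdot\frac{1+\|y(w)\|^2/n}{2}\quad\text{for every }w\in\mathcal A_\varepsilon .
$$

The inequality therefore holds with probability tending to one under any assignment process for which $\hat G-G\to0$ in probability.

## 4. Theoretical applications and examples

Let $x_i\in\mathbb R^p$ be covariates whose first coordinate is 1. Stack them in a matrix $X$ of full column rank, and put $H=X(X'X)^{-1}X'$ and $M=I-H$. Write $v(q)=q(1-q)$ and $\Sigma=\operatorname{diag}(v(\pi_i))$. Except in Section 4.2, we maintain the following.

**Assumption 4.1.** *The dimension $p$ is fixed. The $x_i$ lie in a compact set $\mathcal X$. Their empirical distribution converges weakly to a distribution $P$ with support $\mathcal X$ and nonsingular second moment matrix.*

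### 4.1. Linear controls, Angrist (1998)

Consider
$$
Y_i=\tau W_i+\gamma'x_i+\epsilon_i. \tag{4.1}
$$
This specification passes Chen's test exactly when the propensity score is linear. So let $\pi(x)=x'\beta$, with values in $(0,1)$ on $\mathcal X$.

By Frisch–Waugh–Lovell, $\bar\rho(\pi)$ is $M\pi$ divided by the residual variance of treatment. At a linear $\pi$, that variance is $\bar v=\frac1n\sum_iv(\pi_i)$, and $\omega_i=v(\pi_i)/\bar v$. Therefore
$$
N=\frac{M\Sigma}{\bar v^2},\qquad \mathcal E_n=\frac{2\big(\|M\Sigma\|_*-\operatorname{tr}M\Sigma\big)}{\bar v^2}.
$$
The defect is zero exactly when $\Sigma$ maps the column space of $X$ into itself. This is Kruskal's (1968) condition for OLS to equal GLS, applied to the linear probability model for *treatment*.

When the defect vanishes, the rate depends on how quickly this condition fails as the design is perturbed. Let $V$ be the space of linear functions of $x$, restricted to $\mathcal X$. For $\delta,\ell\in V$,
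$$
v(\pi+r\delta)\,\ell=\pi(1-\pi)\ell+r\,(1-2\pi)\delta\ell-r^2\,\delta^2\ell. \tag{4.2}
$$

**Definition 4.1.** The *order* $k$ is the smallest $j\in\{0,1,2\}$ such that the coefficient of $r^j$ in (4.2) lies outside $V$ for some $\delta,\ell\in V$. If there is no such $j$, then $k=\infty$.

The order is infinite exactly when $V$ is closed under multiplication. That means $V$ is spanned by the indicators of a finite partition, so the controls are saturated.

**Theorem 4.1.** *Consider (4.1) under Assumption 4.1, with $\pi$ as above. For every sufficiently small fixed $\varepsilon>0$,*
$$
B^*(\mathcal A_\varepsilon)\asymp n^{-(2k+1)/(2k+2)}\qquad\text{as }n\to\infty,
$$
*where the rate is $n^{-1}$ for $k=\infty$.*

| Order | Leading case | Smallest spillover bias |
|---|---|---|
| $0$ | Continuous controls, varying propensity score | $n^{-1/2}$ |
| $1$ | Continuous controls, constant $\pi\ne1/2$ | $n^{-3/4}$ |
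| $2$ | Continuous controls, $\pi\equiv1/2$ | $n^{-5/6}$ |
| $\infty$ | Saturated controls | $n^{-1}$ |

TABLE 1. Rates for (4.1). "Continuous" means that the support of the nonconstant covariates has nonempty interior.

The exponents reflect a trade-off. If the fitted propensity score varies over a range of width $h$ across assignments, the other treatments are informative about $W_i$. This costs a bias of order $1/(nh)$. Widening the range takes the design to points where Kruskal's condition fails by $h^k$, which costs $h^k/\sqrt n$. The theorem shows that no design improves on balancing the two costs.

### 4.2. Many controls

For (4.1) there is also a finite-sample bound, with no restriction on $p$.

**Proposition 4.2.** *Let $\pi\in[0,1]^n$ lie in the column space of $X$, and suppose $\kappa=\|H\Sigma M\|_F>0$. Let $\mathcal A$ consist of the assignments with $Mw\neq0$ and $\|Hw-\pi\|_\infty\le\kappa/(2\sqrt p)$. Then*
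$$
B^*(\mathcal A)\ge\frac{\kappa}{2\sqrt n}.
$$

The quantity $\kappa^2$ is the commutator measure of least squares inefficiency of Bloomfield and Watson (1975).

**Example 4.1.** Take a constant and $p-1\ge3$ covariates with values $\pm1$, any three of which are uniformly distributed on $\{\pm1\}^3$ across units. Let $\pi_i=a_0+a_1x_{i2}$, with $a_1\ne0$ and $a_0\ne1/2$. Then $v(\pi_i)$ is a constant plus $a_1(1-2a_0)x_{i2}$. The products $x_{i2}x_{ij}$, $j\ge3$, are orthogonal to $X$, so
$$
\kappa=|a_1(1-2a_0)|\sqrt{p-2}.
$$
Every leverage equals $p/n$. By Hoeffding's inequality, independent assignment falls in $\mathcal A$ with probability tending to one if $p\log n=o(n)$. The propensity score is correctly specified, yet every design on $\mathcal A$ has spillover bias of order at least $\sqrt{p/n}$. ■

### 4.3. The interacted specification, Lin (2013)

Now add to (4.1) the interactions of $W_i$ with the demeaned nonconstant covariates. Some nonconstant designs still pass Chen's test (Chen, 2024, Proposition 4.2(ii)). With continuous covariates, their defect stays positive.

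**Proposition 4.3.** *Consider the interacted specification under Assumptions 3.1 and 4.1. If $\pi$ is constant, then $\mathcal E_n=0$. If the support of the nonconstant covariates has nonempty interior and $\liminf(\max_i\pi_i-\min_i\pi_i)>0$, then $\liminf\mathcal E_n>0$.*

### 4.4. Overlap weights

The coefficient in (4.1) is $e'Y/e'W$, where $e=MW$ is the residual from a linear probability model. Replacing $e$ by the residual from a logistic maximum likelihood fit gives the overlap-weighted estimator of Li, Morgan and Zaslavsky (2018). Definition 2.1 applies to it with $R=ne/e'W$.

**Proposition 4.4.** *Under Assumption 4.1, fix $\beta\in\mathbb R^p$ and a small $\varepsilon>0$. Let $\mathcal A$ consist of the assignments at which the logistic estimate exists and lies within $\varepsilon$ of $\beta$. The overlap-weighted estimator has $B^*(\mathcal A)\asymp n^{-1}$.*

The slower rates in Table 1 are thus a cost of the linear probability model. Covariate adjustment as such does not force them.

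## 5. Discussion and conclusion

Chen's equations $\bar\rho(\pi)=0$ determine the marginal treatment probabilities that a regression presumes. Their Jacobian determines how nearly any joint distribution can protect that regression from spillovers. Because $N$ is built from the potential weights, it can be computed without outcome data or knowledge of who affects whom.

Our lower bounds concern unrestricted interference, and the spillovers that attain them depend on many units at once. A researcher who can defend local interference may face much less bias. Our upper bounds concern bias alone and do not control variance. Finally, we have treated only binary treatments in a cross section.

## Appendix A. Proofs

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$, the unit, the assignment or the joint design. The $i$th standard basis vector is $\mathbf e_i$.

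### A.1. Proof of Proposition 2.1

(i) Choose $\gamma$ with $\lambda'\gamma=1$, and let $a_i=(z_i(1)-z_i(0))'\gamma$. Then
$$
c_i(w)=z_i(w_i)'\gamma-\sum_ja_jw_j
$$
is a pure spillover. The regression fits it exactly, and the intercept absorbs the sum. So $\hat\tau=1$ at every assignment.

(ii) Optimizing over the scale of $c$ gives
$$
B(\Pi)^2=\sup_c\ \tfrac1n\mathbb E_\Pi\big[2R'c-\|c\|^2\big].
$$
The objective is continuous, concave in $c$, and linear in $\Pi$, which ranges over a compact simplex. The minimax theorem (Sion, 1958) therefore allows us to exchange $\inf_\Pi$ and $\sup_c$. Hence some $c$ satisfies $\frac1n(2R'c-\|c\|^2)\ge b^2$ throughout $\mathcal A$. Take $y=c/b$. □

### A.2. Proof of Theorem 3.1

Write $\xi=W-\pi$ and $\sigma_i^2=\pi_i(1-\pi_i)$. Since $\bar\rho(\pi)=0$, we have $\rho_i(W_i)=s_i\xi_i$ and $\omega_i=s_i\sigma_i^2$. Let $T_i=z_i(1)z_i(1)'-z_i(0)z_i(0)'$, so that
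$$
\hat G-G=\frac1n\sum_iT_i\xi_i,\qquad t_i=T_iG^{-1}\lambda.
$$

Let $J=\partial\bar\rho/\partial\pi$. By (3.1), $N=J\operatorname{diag}(\omega)=D+F$. Here $D$ is diagonal, with entries $d_i=s_i^2\sigma_i^2$ bounded above and away from zero. The matrix $F$ has rank at most $K$ and entries $O(1/n)$. Fix an orthogonal $O$ with $ON=|N|$.

**Lemma A.1.**

(a) *$\mathcal E_n=\operatorname{tr}\{(O-I)'|N|(O-I)\}=O(1)$, and $\|N-|N|\|_F^2\le\|N\|\,\mathcal E_n$.*

(b) *Every row and column of $|N|-D$ and of $O-I$ has norm $O(n^{-1/2})$.*

*Proof.* (a) The identity follows by expanding and using $N=O'|N|$. The triangle inequality gives $\mathcal E_n\le4\|F\|_*=O(1)$. Finally, $\|N-|N|\|_F^2=\operatorname{tr}\{(O-I)'|N|^2(O-I)\}$ and $|N|^2\preceq\|N\|\,|N|$.

(b) We have
$$
(|N|+d_iI)(|N|-d_iI)\mathbf e_i=(N'N-d_i^2I)\mathbf e_i=d_iF'\mathbf e_i+N'F\mathbf e_i,
$$
which has norm $O(n^{-1/2})$. Since $|N|+d_iI\succeq d_iI$, the claim for $|N|-D$ follows. Next, $ON=|N|$ gives
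$$
d_i(O-I)\mathbf e_i=(|N|-D)\mathbf e_i-OF\mathbf e_i.
$$
This bounds the columns of $O-I$. The rows have the same norms, because $O'-I=-O'(O-I)$. □

**Lower bound.** Let $\Pi$ be supported on $\mathcal A_\varepsilon$, and put $b^2=nB(\Pi)^2$. We may assume $b^2\le\mathcal E_n$, so that $b=O(1)$. Every pure spillover satisfies
$$
\mathbb E R'c\le b\,(\mathbb E\|c\|^2)^{1/2},\qquad\text{and hence}\qquad \mathbb E\big[2R'c-\|c\|^2\big]\le b^2. \tag{A.1}
$$

For small $\varepsilon_0$ and large $n$, $\hat G^{-1}$ is bounded on $\mathcal A_\varepsilon$ and at assignments one switch away from it. Define $\hat J_{ji}=R_j(W^{i\leftarrow1})-R_j(W^{i\leftarrow0})$. For $j\ne i$,
$$
\hat J_{ji}=-\tfrac1n z_j(W_j)'\hat G(W^{i\leftarrow1})^{-1}T_i\,\hat G(W^{i\leftarrow0})^{-1}\lambda .
$$
Also $z_j(W_j)=m_j+s_j\xi_j\tilde z_j$, where $\tilde z_j=(z_j(1)-z_j(0))/s_j$. So on $\mathcal A_\varepsilon$ we have $R_j=s_j\xi_j+O(\varepsilon)$ and, for all $i,j$,
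$$
\hat J_{ji}=J_{ji}-\tfrac1nR_j\tilde z_j'G^{-1}t_i+O\big((\varepsilon+\tfrac1n)(\mathbb 1(i=j)+\tfrac1n)\big). \tag{A.2}
$$
In particular, $\hat J$ has bounded diagonal entries and $O(1/n)$ off-diagonal entries.

For a nonrandom matrix $A$, define a pure spillover by
$$
c_i=\pi_i(AR)_i(W^{i\leftarrow1})+(1-\pi_i)(AR)_i(W^{i\leftarrow0}),
$$
and set $c_i=0$ where this is undefined. On $\mathcal A_\varepsilon$,
$$
c_i=(AR)_i-\xi_ia_i,\qquad a_i=(A\hat J)_{ii}. \tag{A.3}
$$

*Step 1: if $A_0$ is nonrandom and $\|A_0\|_F=O(1)$, then $\mathbb E\|A_0R\|^2=O(1)$.* Take $A=A_0'A_0$ in (A.3). Then
$$
\sum_i|a_i|\lesssim\sum_i\big(A_{ii}+n^{-1/2}\|A\mathbf e_i\|\big)\le\operatorname{tr}A+\|A\|_F=O(1).
$$
Thus $R'c=\|A_0R\|^2+O(1)$ and $\|c\|\lesssim\|A_0R\|+1$. By (A.1), $\mathbb E\|A_0R\|^2\lesssim1+(\mathbb E\|A_0R\|^2)^{1/2}$, which proves the claim.

*Step 2.* Now take $A=I-O$. Orthogonality gives $A+A'=A'A$. Hence $2R'AR=\|AR\|^2$, and Lemma A.1 gives $A_{ii}=\frac12\|A\mathbf e_i\|^2=O(1/n)$. The lemma also gives $\|A\|_F=O(1)$ and $\sum_j|A_{ij}|=O(1)$. Therefore $a_i=O(1/n)$, and (A.3) yields
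$$
2R'c-\|c\|^2=-2\sum_iR_i\xi_ia_i+O\big(n^{-1/2}\|AR\|+n^{-1}\big).
$$
Let $Z_l$ be the diagonal matrix of the $l$th coordinates of the $\tilde z_j$. By (A.2),
$$
\sum_i|a_i-(AJ)_{ii}|\lesssim n^{-1/2}\sum_{l=1}^K\|AZ_lR\|+\varepsilon+n^{-1}.
$$
Applying Step 1 to $A$ and to each $AZ_l$, we obtain
$$
b^2\ge-2\sum_i(AJ)_{ii}\,\mathbb E[R_i\xi_i]-O(\varepsilon+n^{-1/2}).
$$

Since $\xi_i^2=\sigma_i^2+(1-2\pi_i)\xi_i$, we have $R_i\xi_i=\omega_i+(1-2\pi_i)R_i+O(\varepsilon)$. Moreover $(AJ)_{ii}=O(1/n)$, and $\frac1n\sum_i|\mathbb ER_i|\le B(\Pi)=O(n^{-1/2})$ by (2.1). Up to $O(\varepsilon+n^{-1/2})$, the main term is therefore
$$
-2\sum_i(AJ)_{ii}\,\omega_i=-2\operatorname{tr}\{(I-O)N\}=\mathcal E_n.
$$
This proves (i).

**Upper bound.** Let $\Gamma=\operatorname{diag}(s_i\sigma_i)$, so that $\Gamma^2=D$, and let $\zeta_i=\xi_i/\sigma_i$.

*Step 1: a precision matrix.* Let $\Theta=\Gamma^{-1}|N|\Gamma^{-1}$. Denote its eigenvalues by $q_j\ge0$ and its orthonormal eigenvectors by $\phi_j$, and put $\nu_j=\Gamma\phi_j$. Then $\|\nu_j\|\asymp1$, and
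$$
q_jO'\nu_j=N\Gamma^{-1}\phi_j=\nu_j+F\Gamma^{-1}\phi_j. \tag{A.4}
$$
Taking squared norms gives
$$
(q_j^2-1)\|\nu_j\|^2=\phi_j'\big(2\Gamma F\Gamma^{-1}+\Gamma^{-1}F'F\Gamma^{-1}\big)\phi_j.
$$
The matrix on the right has bounded nuclear norm, so $\sum_j|q_j-1|=O(1)$.

Fix $\gamma\in(0,\frac12)$. The set $\mathcal K=\{j:|q_j-1|>\gamma\}$ has $O(1/\gamma)$ elements. Define $\tilde\Theta$ by replacing $q_j$ with $\tilde q_j=\max(q_j,\gamma)$ for $j\in\mathcal K$, and with $\tilde q_j=1$ otherwise. By (A.4),
$$
\begin{aligned}
\big\|(N\Gamma^{-1}-\Gamma\tilde\Theta)\tilde\Theta^{-1/2}\big\|_F^2
&=\sum_j\frac{\|q_jO'\nu_j-\tilde q_j\nu_j\|^2}{\tilde q_j}\\
&=\sum_jq_j\|(O'-I)\nu_j\|^2+\sum_j\frac{(q_j-\tilde q_j)^2}{\tilde q_j}\|\nu_j\|^2\\
&\le\mathcal E_n+C\gamma .
\end{aligned} \tag{A.5}
$$
The first sum equals $\mathcal E_n$ by Lemma A.1(a), because $\sum_jq_j\nu_j\nu_j'=|N|$. In the second sum, the terms outside $\mathcal K$ total $O(\gamma)$. The other nonzero terms have $q_j<\gamma$. There are $O(1)$ of them, and each is $O(\gamma)$. So $C$ does not depend on $\gamma$.

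*Step 2: the design.* Let $u=\Phi'\zeta$ collect the statistics $u_j=\phi_j'\zeta$ for $j\in\mathcal K$, together with the entries of
$$
\sqrt n(\hat G-G)=n^{-1/2}\sum_iT_i\sigma_i\zeta_i.
$$
For fixed $\gamma$, the dimension of $u$ is bounded and all entries of $\Phi$ are $O(n^{-1/2})$. For the columns $\phi_j$, this follows from $\phi_j=(\Theta-I)\phi_j/(q_j-1)$ and Lemma A.1(b).

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. For a large fixed $L$, set
$$
\psi(u)=\chi(u/L)\exp\Big\{\tfrac14\sum_{j\in\mathcal K}(1-\tilde q_j)u_j^2\Big\}.
$$
Let $\mathbb E_0$ denote expectation under independent Bernoulli($\pi_i$) assignment. Let $\Pi$ have density $\psi^2/\mathbb E_0\psi^2$ with respect to that distribution. By Chebyshev's inequality, $\mathbb E_0\psi^2$ is bounded away from zero. On the support of $\Pi$ we have $\|\hat G-G\|\le2L/\sqrt n$, so the support lies in $\mathcal A_{\varepsilon_n}$ for large $n$.

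*Step 3: its bias.* In this step, constants may depend on $\gamma$ and $L$. Let $\mathbb E_i$ average over $W_i\sim$ Bernoulli($\pi_i$) alone. By (2.1),
$$
nB(\Pi)^2=\frac{\sum_i\mathbb E_0\Xi_i^2}{\mathbb E_0\psi^2},\qquad \Xi_i=\frac{\mathbb E_i[R_i\psi^2]}{(\mathbb E_i\psi^2)^{1/2}},
$$
with $0/0=0$. Suppose $\mathbb E_i\psi^2>0$, and let $\psi_a$ be the value of $\psi$ at $W^{i\leftarrow a}$. Then
$$
\Xi_i=\mathbb E_i[R_i]\,(\mathbb E_i\psi^2)^{1/2}+\sigma_i^2\hat J_{ii}(\psi_1-\psi_0)\frac{\psi_1+\psi_0}{(\mathbb E_i\psi^2)^{1/2}}.
$$
Here $\hat G-G=O(n^{-1/2})$. Expanding $\hat G^{-1}$ and using $m_i'G^{-1}\lambda=0$ gives
$$
\mathbb E_i[R_i]=-m_i'G^{-1}(\hat G-G)G^{-1}\lambda+O(1/n)=(F\Gamma^{-1}\zeta)_i+O(1/n).
$$
Also $\hat J_{ii}=s_i+O(n^{-1/2})$ and $\psi_1-\psi_0=(\Phi\nabla\psi)_i/\sigma_i+O(1/n)$.

The last fraction in $\Xi_i$ is bounded, and it equals $2+O(n^{-1/4})$ where $\psi\ge n^{-1/4}$. Elsewhere $\|\nabla\psi\|\lesssim\sqrt\psi\le n^{-1/8}$, because $\psi$ is nonnegative with bounded Hessian. Hence, uniformly,
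$$
\Xi_i=\big(\psi F\Gamma^{-1}\zeta+2\Gamma\Phi\nabla\psi\big)_i+o(n^{-1/2}),
$$
and the main term is $O(n^{-1/2})$. The same expansion holds when $\mathbb E_i\psi^2=0$, since then $\psi$ and $\nabla\psi$ vanish. Consequently
$$
nB(\Pi)^2=\frac{\mathbb E_0\|\psi F\Gamma^{-1}\zeta+2\Gamma\Phi\nabla\psi\|^2}{\mathbb E_0\psi^2}+o(1).
$$

*Step 4: Gaussian replacement.* The vector $F\Gamma^{-1}\zeta$ is a linear function of $\sqrt n(\hat G-G)$ with bounded operator norm. So both integrands are functions of $u$ with uniformly bounded third derivatives. Replace the $\zeta_i$ one at a time by independent standard normals. By Lindeberg's argument, each expectation changes by $O(n^{-1/2})$.

The squared exponential factor in $\psi$ then turns the standard normal distribution into $\mathcal N(0,\tilde\Theta^{-1})$. Writing $\tilde{\mathbb E}$ for expectation under the latter, the ratio becomes
$$
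\frac{\tilde{\mathbb E}\big\|\chi(u/L)(N\Gamma^{-1}-\Gamma\tilde\Theta)\zeta+\frac2L\Gamma\Phi\,(\nabla\chi)(u/L)\big\|^2}{\tilde{\mathbb E}\,\chi(u/L)^2}.
$$
The quantities $\|\Phi\|$ and $\tilde{\mathbb E}\|u\|^2$ are bounded by constants depending only on $\gamma$. By (A.5), the ratio is at most $\mathcal E_n+C\gamma+C_\gamma/L$ for large $L$. Let $n\to\infty$, then $L\to\infty$, then $\gamma\to0$. Together with (i), this proves (ii). □

### A.3. A change of measure

The estimators in Sections 4.1, 4.2 and 4.4 have the form $e'Y/e'W$, where $X'e=0$. For a distribution $Q$, let $b(Q)$ be the least constant such that
$$
|\mathbb E_Q\,e'c|\le b(Q)\,(\mathbb E_Q\|c\|^2)^{1/2}\quad\text{for every pure spillover }c. \tag{A.6}
$$

**Lemma A.2.** *Suppose $0<\underline d\le e'w\le\bar d$ on $\mathcal A$. The correspondence $Q(w)\propto\Pi(w)/e'w$ is a bijection between designs on $\mathcal A$, and*
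$$
\sqrt n\,b(Q)/\bar d\le B(\Pi)\le\sqrt n\,b(Q)/\underline d.
$$

*Proof.* Let $Z=\mathbb E_\Pi[1/e'W]\in[1/\bar d,1/\underline d]$. Then $\mathbb E_\Pi[e'c/e'W]=Z\,\mathbb E_Qe'c$ and $\mathbb E_\Pi\|c\|^2=Z\,\mathbb E_Q[e'W\|c\|^2]$. Substitute these into Definition 2.1. □

For (4.1), we have $e=MW$ and $e'W=\sum_iv((HW)_i)\le n/4$.

### A.4. Proofs of Theorem 4.1 and Proposition 4.4

Let $S=X'X/n$. For (4.1), let $\hat\beta=(X'X)^{-1}X'W$, so that $\|\hat G-G\|\asymp\|\hat\beta-\beta\|$. For overlap weights, let $\hat\beta$ be the logistic estimate.

Let $U$ be a small ball around $\beta$ on which fitted probabilities stay away from zero and one. Take $\varepsilon$ small enough that, on the admissible set $\mathcal A$, $\hat\beta$ lies in the concentric ball of half the radius. Then $e'W\asymp n$, and Lemma A.2 gives $B(\Pi)\asymp b(Q)/\sqrt n$.

The spillover $c_i=-\frac1n\sum_{j\ne i}W_j$ is bounded by one and makes either estimator equal $1/n$. This proves the lower bounds of order $n^{-1}$.

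**Lower bound for finite $k$.** Fix $Q$ on $\mathcal A$, and put $b=b(Q)$. We must show $b\gtrsim n^{-k/(2k+2)}$, so we may assume $b\le1$. We write $O_2(\cdot)$ for a bound in $L^2(Q)$.

*Step 1: two consequences of (A.6).* Let $a$ be nonrandom with bounded entries. Then $Ma$ also has bounded entries. Testing (A.6) with $c_i=a_i\{a'e-(Ma)_iW_i\}$ gives
$$
\mathbb E(a'e)^2\lesssim n+\sqrt n\,(\mathbb E(a'e)^2)^{1/2},
$$
so $a'e=O_2(\sqrt n)$. Since $W_ie_i=v(x_i'\hat\beta)+(1-x_i'\hat\beta)e_i$ and $\hat\beta$ is bounded, it follows that
$$
\frac1n\sum_ia_iW_ie_i=\frac1n\sum_ia_iv(x_i'\hat\beta)+O_2(n^{-1/2}). \tag{A.7}
$$

Next, for any $f:\{0,1\}^n\to\mathbb R^p$, test (A.6) with $c_i=x_i'f(W^{i\leftarrow0})$. Because $X'e=0$,
$$
\Big|\mathbb E\sum_iW_ie_i\,x_i'\{f(W)-f(W^{i\leftarrow0})\}\Big|\lesssim b\Big(\sum_i\mathbb E\|f(W^{i\leftarrow0})\|^2\Big)^{1/2}. \tag{A.8}
$$

*Step 2: a test function.* Let $f_k\notin V$ be a coefficient of $r^k$ in (4.2), arising from $\delta,\ell\in V$. Let $\alpha=M(f_k(x_i))_{i\le n}$, which has bounded entries, and put
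$$
d(t)=\frac1n\sum_iv(x_i't)\,\ell(x_i)\,\alpha_i .
$$
This is a polynomial in $t$ of degree at most two, with bounded coefficients. Its $k$th derivative at $\beta$ in the direction of $\delta$ is $k!\,\|\alpha\|^2/n$. This converges to a positive limit, because $f_k$ is continuous, $f_k\notin V$, and $P$ has support $\mathcal X$. Shrinking $U$, we have $\|\nabla^kd\|\gtrsim1$ on $U$ for large $n$.

Let $h=Ln^{-1/(2k+2)}$ for a constant $L\ge1$ chosen below, and take $n$ large enough that $h\le1$. The implicit constants that follow do not depend on $L$. Define
$$
\varrho=\big(d^2+h^2\|\nabla d\|^2+h^4\big)^{1/2},\qquad g=d/\varrho .
$$
The vector $(d,h\nabla d,h^2)$ has norm $\varrho$, and its $j$th derivative is $O(\varrho/h^j)$. Hence $\|\nabla^jg\|\lesssim h^{-j}$ for $j\le2$. For $t\in U$ we also have
$$
\varrho(t)\gtrsim h^k,\qquad\sum_{u\in\{-h,0,h\}^p}g(t+u)^2\gtrsim1. \tag{A.9}
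$$
The first bound is immediate. For the second, equivalence of norms on quadratic polynomials gives
$$
\max_u|d(t+u)|\asymp|d(t)|+h\|\nabla d(t)\|+h^2\|\nabla^2d\|.
$$
The right side is $\gtrsim h^k\ge h^2$, so it dominates each $\varrho(t+u)$ up to a constant.

*Step 3: small bias forces $\hat\beta$ to be dispersed.* Fix $u\in\{-h,0,h\}^p$ and $r\in[0,1]$. Put
$$
\Psi(t)=g(t+ru)^2,\qquad A(t)=\frac1n\sum_iv(x_i't)x_ix_i',\qquad \tilde f(t)=A(t)^{-1}Su\,\Psi(t).
$$
On $U$ we have $\|\nabla^j\tilde f\|\lesssim h^{1-j}$ for $j\le2$, and $\nabla\tilde f=A^{-1}Su\,\nabla\Psi'+O(h)$.

Apply (A.8) with $f=\tilde f(\hat\beta)$. Setting $W_i$ to zero lowers $\hat\beta$ by $W_iS^{-1}x_i/n$. By Taylor expansion and (A.7), the sum in (A.8) equals
$$
\operatorname{tr}\{\nabla\tilde f(\hat\beta)S^{-1}A(\hat\beta)\}+O_2\big(n^{-1/2}+(nh)^{-1}\big),
$$
and the trace is $u'\nabla\Psi(\hat\beta)+O(h)$. Thus $|\mathbb E\,u'\nabla\Psi(\hat\beta)|\lesssim\sqrt n\,bh+o(1)$. Integrating over $r$ gives the same bound for $|\mathbb Eg(\hat\beta+u)^2-\mathbb Eg(\hat\beta)^2|$. Summing over $u$ and using (A.9), we find constants $c_0,C_0>0$ with
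$$
\mathbb Eg(\hat\beta)^2\ge c_0-C_0\sqrt n\,bh-o(1). \tag{A.10}
$$

*Step 4: dispersion creates bias.* Let $\eta=\alpha'W/\sqrt n=\alpha'e/\sqrt n$, which is $O_2(1)$ by Step 1. Apply (A.8) with $f$ equal to $\eta\,g(\hat\beta)$ times the coefficient vector of $\ell$. The right side is $O(\sqrt n\,b)$.

Setting $W_i$ to zero lowers $\eta\,g(\hat\beta)$ by
$$
W_i\alpha_ig(\hat\beta)/\sqrt n+O\big((|\eta|+1)/(nh)\big).
$$
By (A.7), the sum in (A.8) therefore equals $\sqrt n\,g(\hat\beta)d(\hat\beta)+O_2(1/h)$. Since $gd=g^2\varrho$, (A.9) gives
$$
h^k\,\mathbb Eg(\hat\beta)^2\lesssim b+\frac1{\sqrt n\,h}. \tag{A.11}
$$

If $C_0\sqrt n\,bh\ge c_0/3$, then $b\gtrsim L^{-1}n^{-k/(2k+2)}$. Otherwise (A.10) and (A.11) give, for large $n$,
$$
L^kn^{-k/(2k+2)}\lesssim b+L^{-1}n^{-k/(2k+2)}.
$$
For a sufficiently large fixed $L$, the last term can be absorbed on the left. The lower bound follows in both cases.

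**Upper bounds.** Let $\pi_i(t)$ equal $x_i't$ in the linear case and its logistic transform in the other. Let $\varphi$ be a density proportional to the square of a smooth function supported in the unit ball. Draw $t$ from the density
$$
\varphi_h(t)=h^{-p}\varphi((t-\beta)/h),
$$
and then draw independent $W_i\sim$ Bernoulli($\pi_i(t)$). Call this distribution $Q_0$, and now write $\xi=W-\pi(t)$.

The map $t\mapsto X'\pi(t)/n$ has a uniformly positive definite Jacobian on $U$. So if $h$ is at most a small multiple of $\varepsilon$, Hoeffding's inequality shows that $Q_0(\mathcal A^c)$ is exponentially small. Let $Q=Q_0(\cdot\mid\mathcal A)$.

Take a pure spillover with $\mathbb E_Q\|c\|^2\le1$. Set $c_i=0$ wherever neither $w^{i\leftarrow0}$ nor $w^{i\leftarrow1}$ lies in $\mathcal A$, which changes nothing on $\mathcal A$. A single switch changes $Q_0(w)$ by a bounded factor, so $\mathbb E_{Q_0}\|c\|^2=O(1)$. Conditional independence gives $\mathbb E_{Q_0}\xi'c=0$, and hence $\mathbb E_{Q_0}[\mathbb 1_{\mathcal A}\,\xi'c]$ is exponentially small.

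On $\mathcal A$ we have $X'\{\pi(\hat\beta)-\pi(t)\}=X'\xi$. Expanding around $\hat\beta$ gives
$$
\xi_i-e_i=\pi_i(\hat\beta)-\pi_i(t)=a_i(W)'X'\xi/n+O(\|X'\xi/n\|^2),
$$
where $a_i(W)$ is bounded and does not depend on $t$. Since $\mathbb E_{Q_0}\|X'\xi\|^4=O(n^2)$, conditioning on $W$ and applying Cauchy–Schwarz yields
$$
b(Q)\lesssim n^{-1/2}\Big(1+\big\|\mathbb E_{Q_0}[X'\xi\mid W]\big\|_{L^2}\Big). \tag{A.12}
$$

Let $\mathsf s(t)$ be the score of the likelihood of $W$. We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). For any fixed polynomial vector field $a(t)$,
$$
\mathbb E[a(t)'\mathsf s(t)\mid W]=-\mathbb E\Big[\frac{\operatorname{div}(a\varphi_h)(t)}{\varphi_h(t)}\,\Big|\,W\Big], \tag{A.13}
$$
and the right side is $O(1/h)$ in $L^2$.

In the logistic case, $\mathsf s=X'\xi$. Taking $h$ constant gives $b(Q)\lesssim n^{-1/2}$, which proves Proposition 4.4.

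In the linear case, $\mathsf s=\sum_ix_i\xi_i/v(x_i't)$. Fix $\ell\in V$. By the definition of $k$, the terms of $v(x't)\ell(x)$ of degree less than $k$ in $t-\beta$ lie in $V$. Thus
$$
v(x't)\ell(x)=x'a(t)+r(x,t),
$$
where $a$ is a polynomial and $|r|\lesssim h^k$ on the support of $\varphi_h$. If $k=\infty$, then $r=0$. It follows that
$$
\sum_i\ell(x_i)\xi_i=a(t)'\mathsf s(t)+\sum_i\frac{r(x_i,t)\,\xi_i}{v(x_i't)}.
$$
The last sum is $O(\sqrt n\,h^k)$ in $L^2$. By (A.12) and (A.13),
$$
b(Q)\lesssim\frac1{\sqrt n\,h}+h^k,
$$
and the second term is absent if $k=\infty$. Take $h=n^{-1/(2k+2)}$ for finite $k$, and take $h$ constant otherwise. □

### A.5. Proof of Proposition 4.2

Fix $Q$ on $\mathcal A$, and put $b=b(Q)$. By Lemma A.2 with $\bar d=n/4$, it suffices to show $b\ge\kappa/8$.

Let $C=H\Sigma M$, $\xi=W-\pi$ and $\delta=HW-\pi$, so that $e=M\xi=\xi-\delta$. The matrix $C$ has rank at most $p$ and norm at most $1/4$. Hence $\kappa\le\sqrt p/4$, $|\delta_i|\le1/8$ and $|e_i\xi_i|\le9/8$. Put $r=(\mathbb E\|C\xi\|^2)^{1/2}$.

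First let $A=C'C$, and test (A.6) with $c_i=(A\xi)_i-A_{ii}\xi_i$. We have $e'A\xi=\|C\xi\|^2$, $\operatorname{tr}A=\kappa^2$ and $\|A\|_F\le\kappa/4$. Therefore
$$
r^2\le\tfrac b4(r+\kappa)+\tfrac98\kappa^2,\qquad\text{which implies}\qquad r\le\tfrac98\kappa+\tfrac b4.
$$

Next test with $c_i=C_{ii}\xi_i-(C\xi)_i$, whose $L^2$ norm is at most $r+\kappa$. Since $e'C=0$,
$$
e'c=\sum_iC_{ii}e_i\xi_i=\sum_iC_{ii}\big\{v(\pi_i)+(1-2\pi_i)e_i+\delta_i(1-\pi_i-W_i)\big\}.
$$
The first terms sum to $\operatorname{tr}(H\Sigma M\Sigma)=\kappa^2$. The second terms have total expectation at least $-b\kappa$, by (A.6) with a constant spillover. The third terms total at most $\kappa^2/2$ in absolute value, because $\sum_i|C_{ii}|\le\|C\|_*\le\sqrt p\,\kappa$. Thus
$$
\tfrac12\kappa^2\le b(r+2\kappa)\le\tfrac{25}8b\kappa+\tfrac14b^2.
$$
This inequality fails if $b\le\kappa/8$. □

### A.6. Proof of Proposition 4.3

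Potential weights, and hence $N$, are unchanged by reparametrization. So take $z_i(a)=(ax_i',(1-a)x_i')'$ and $\lambda=(\bar x',-\bar x')'$.

If $\pi_i\equiv q$, then $G=\operatorname{diag}(qS,(1-q)S)$, $\rho_i(1)=1/q$ and $\rho_i(0)=-1/(1-q)$. Substituting into (3.1) gives $N=M/v(q)$, so $\mathcal E_n=0$.

For the second claim, suppose $\mathcal E_n\to0$ along a subsequence. Let $\ell$ be the second column of $X$. Because $\ell$ is a control, the normal equations give $\ell'\bar\rho(\pi)=0$ identically in $\pi$. Hence $N'\ell=0$. By Lemma A.1(a),
$$
\|N\ell\|=\|(N-N')\ell\|\le2\,\|N-|N|\|_F\,\|\ell\|=o(\sqrt n).
$$

By (3.1), there is a bounded vector $\gamma_n$ such that
$$
s_i(N\ell)_i=-\rho_i(1)\rho_i(0)s_i\ell_i-\{\rho_i(1)z_i(0)-\rho_i(0)z_i(1)\}'\gamma_n .
$$
Both potential weights are affine functions of the nonconstant covariates, with bounded coefficients. Pass to a further subsequence along which these coefficients and $\gamma_n$ converge. The right side then converges to a polynomial that vanishes in $L^2(P)$. It vanishes on a set with nonempty interior, so it is identically zero.

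The second term has degree at most two. The limit of $\rho(1)\rho(0)s\,\ell$ therefore also has degree at most two. By Assumption 3.1, none of the limits of $\rho(1)$, $\rho(0)$ and $s$ is the zero polynomial, so at most one of them is nonconstant. Since $s=\rho(1)-\rho(0)$, all three are constant. Then $\pi_i=-\rho_i(0)/s_i$ converges uniformly to a constant along the subsequence, a contradiction. □
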